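# A Short Convergence Proof for a Least Squares Method in a Smooth, Strictly Convex Norm on $\mathbb{R}^m$

Claude

*Autonomous unpublished manuscript*

Owens and Sreedharan gave an algorithm that minimizes the residual of an inconsistent linear system in a smooth, strictly convex norm on $\mathbb{R}^m$ by solving a sequence of least squares problems. A short, self-contained proof of their convergence theorem is presented: with exact stopping tests, the iterates either terminate at or converge to the optimal residual and the solution of the dual problem. The proof bounds the duality gap by the change in an auxiliary vector over one iteration. It needs no derivatives, no maximizing property of the line search, and no strong duality theorem. For a positive stopping tolerance, the same estimates bound the number of iterations.

## 1. Introduction

Consider an inconsistent system of linear equations

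$$Ax=b,$$

with $A$ a real $m\times n$ matrix of any rank and $b\in\mathbb{R}^m$. The problem is to make

$$\|b-Ax\|$$

as small as possible, for a given smooth, strictly convex norm on $\mathbb{R}^m$. The main examples are the $l_p$ norms, $1<p<\infty$.

Methods for this problem based on duality were developed by Sreedharan [10, 11] and Owens [7]. For related problems with nonnegativity constraints, see Sreedharan [12] and Bahi and Ross [1]. Our subject is the algorithm of Owens and Sreedharan [8] and its convergence theorem [8, Theorem 4.6].

The proof in [8], which is the only published one known to us, starts from a duality theorem and two characterizations of optimality. It treats the line search as the maximization of a quotient, using a derivative formula and a global maximum criterion from [12]. It then keeps the projected search directions away from zero and examines cluster points in cases, according to the type of step, the linear dependence of two limit vectors, and the limit of the step lengths. One could shorten this along the lines of Zangwill's general theory of ascent methods [13], but one would still have to differentiate the quotient and show that the line search maximizes it.

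We use the line search only through two linear relations which hold after either type of step. One says that consecutive values of an auxiliary vector are close when the dual objective gains little. The other bounds the duality gap by their difference. Since the dual objective is increasing and bounded, the gap tends to zero along the whole sequence. The normalized search direction never has to be followed to a limit, and the cases disappear.

This pattern of argument comes from Haugazeau's outer approximation method [6]. See Combettes [4] for its extension to Banach spaces, [5, Section 4.3] for a survey, and Beck and Sabach [3] for a rate estimate for a related method. Our contribution is to observe that the algorithm of [8] fits the pattern, and to derive the gap estimate (4.1.2). Two ingredients have counterparts in [8]: the computation (4.1.3) is essentially its (4.1.5), and limiting forms of the second inequality in our (4.1.1) appear as its (4.6.1) and (4.6.7). No result from any of these papers is assumed.

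Section 2 contains the notation and two elementary lemmas, and Section 3 recalls the algorithm. Feasibility and convergence are proved in Section 4. Section 5, which is not needed for that proof, estimates the number of iterations for a positive tolerance.

## 2. Preliminaries and Duality Theory

We keep the notation of [8]. Write $\langle\cdot,\cdot\rangle$ for the standard inner product, $K=\operatorname{Ker}(A^T)$, and $E$ for the orthogonal projection onto $K$. Put $s=Eb$; inconsistency means that $s\ne0$. A *residual* is a vector of the form $b-Ax$. Since $\operatorname{Im}(A)=K^\perp$, the residuals are exactly the vectors $t$ with $Et=s$. In particular, they are nonzero.

The dual norm is $\|w\|'=\max\{\langle v,w\rangle\mid\|v\|=1\}$, so that $|\langle v,w\rangle|\le\|v\|\,\|w\|'$. For $z\neq0$, the vectors $z'$ and $z^*$ are defined by

$$\|z'\|=1,\quad\langle z',z\rangle=\|z\|'\qquad\text{and}\qquad\|z^*\|'=1,\quad\langle z,z^*\rangle=\|z\|.$$

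Throughout, $\|\cdot\|$ is *strictly convex* (its unit sphere contains no segment) and *smooth* (its unit ball has exactly one supporting hyperplane at each boundary point). The first property makes $z'$ unique, since two choices would be joined by a segment on the sphere. The second says that $z^*$ exists and is unique. Neither vector changes when $z$ is multiplied by a positive number.

The first lemma is a finite dimensional form of a classical criterion of Šmulian [9].

**2.1. Lemma.** *If $\|v_k\|=\|w_k\|'=1$ and $\langle v_k,w_k\rangle\to1$, then*

$$v_k-w_k'\to0\qquad\text{and}\qquad w_k-v_k^*\to0.$$

*In particular, $z\mapsto z'$ is continuous on $\mathbb{R}^m\setminus\{0\}$.*

*Proof.* Every subsequence has a further subsequence along which $v_k$, $w_k'$, $w_k$, $v_k^*$ converge, say to $v$, $\hat v$, $w$, $\hat w$. These are unit vectors in their respective norms, and $\langle v,w\rangle=\langle\hat v,w\rangle=\langle v,\hat w\rangle=1$. Uniqueness gives $v=w'=\hat v$ and $w=v^*=\hat w$, proving both limits. For continuity, given $z_k\to z\ne0$, take $v_k=z'$ and $w_k=z_k/\|z_k\|'$. ∎

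The primal and dual problems are

$$\text{Minimize }\|t\|\text{ subject to }Et=s,\tag{P}$$

$$\text{Maximize }\langle s,y\rangle\text{ subject to }y\in K,\ \|y\|'=1.\tag{P$'$}$$

Problem (P) has a solution by compactness; denote its minimum value by $d>0$. We need only weak duality.

**2.2. Lemma.** *If $t$ and $y$ are feasible for* (P) *and* (P′), *then*

$$\langle s,y\rangle=\langle t,y\rangle\le\|t\|.\tag{2.2.1}$$

*If equality holds, then $t$ and $y$ are the unique solutions of these problems.*

*Proof.* The formula holds because $t-s\in K^\perp$. In the case of equality, it shows that $t$ and $y$ are optimal. Any solutions $\tilde t$ and $\tilde y$ then satisfy $\langle\tilde t,y\rangle=\langle t,\tilde y\rangle=d$, which forces $\tilde t=d\,y'$ and $\tilde y=t^*$. ∎

## 3. Algorithm

The following is the algorithm of [8], with the same numbering of steps. We abbreviate $\rho_k=\langle s,y_k\rangle$.

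*Step 0.* Fix $\varepsilon\ge0$ and any $y_1$ feasible for (P′) with $\rho_1>0$, for instance $s/\|s\|'$. Start with $k=1$.

*Step 1.* Form the residual $t_k=s+\rho_k(I-E)y_k'$.

*Step 2.* Jump to Step 9 if $1-\rho_k/\|t_k\|\le\varepsilon$.

*Step 3.* If $\|(I-E)t_k^*\|_2\le\varepsilon$, replace $y_k$ by $t_k^*$ and jump to Step 9.

*Step 4.* Form $r_k=Et_k^*/\|Et_k^*\|'$, and write $z_\alpha=\alpha r_k+(1-\alpha)y_k$.

*Step 5.* If $\langle s,r_k\rangle\langle r_k',y_k\rangle\ge\rho_k$, take $\alpha_k=1$ and $y_{k+1}=r_k$, and jump to Step 8.

*Step 6.* Take for $\alpha_k$ any root in $[0,1]$ of

$$\langle s,z_\alpha\rangle\langle z_\alpha',r_k-y_k\rangle=\|z_\alpha\|'\,\langle s,r_k-y_k\rangle.$$

*Step 7.* Put $y_{k+1}=z_{\alpha_k}/\|z_{\alpha_k}\|'$.

*Step 8.* Repeat from Step 1 with $k+1$ in place of $k$.

*Step 9.* Output $y_k$, $t_k$, and a solution $x$ of the consistent system $Ax=b-t_k$.

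In [8] the algorithm is stated with a tolerance $\varepsilon>0$, while the convergence theorem and its proof treat the stopping tests as exact, that is, $\varepsilon=0$. We do the same in Theorem 4.2. A positive tolerance only cuts the iteration short, and is discussed in Section 5.

## 4. Feasibility and Convergence

**4.1. Lemma.** *Suppose that $y_k$ is feasible for* (P′) *and that $0<\rho_k<\|t_k\|$. Then Steps 4–7 are well defined, $y_{k+1}$ is feasible for* (P′), *and*

$$\rho_k\le\rho_{k+1},\qquad\rho_k\le\rho_{k+1}\langle y_{k+1}',y_k\rangle,\tag{4.1.1}$$

$$\|t_k\|-\rho_k\le\|E(\rho_{k+1}y_{k+1}'-\rho_ky_k')\|.\tag{4.1.2}$$

*Proof.* For $z\ne0$ let

$$g(z)=s-\frac{\langle s,z\rangle}{\|z\|'}\,z'.$$

This map is continuous, is unchanged by positive scaling of $z$, and satisfies $\langle g(z),z\rangle=0$. Step 1 says that $Eg(y_k)=t_k-\rho_ky_k'$. As $E$ is symmetric,

$$\langle g(y_k),Et_k^*\rangle=\langle t_k-\rho_ky_k',t_k^*\rangle\ge\|t_k\|-\rho_k>0.\tag{4.1.3}$$

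Hence $Et_k^*\ne0$, so $r_k$ is defined, and

$$\langle g(y_k),z_\alpha\rangle=\alpha\langle g(y_k),r_k\rangle>0\qquad(0<\alpha\le1).\tag{4.1.4}$$

In particular, $z_\alpha\ne0$ on $[0,1]$. Thus $\psi(\alpha)=\langle g(z_\alpha),r_k-y_k\rangle$ is continuous there, and $\psi(0)>0$.

The test in Step 5 reads $\psi(1)\ge0$. If it fails, the equation in Step 6, which reads $\psi(\alpha)=0$, has a root by the intermediate value theorem. Either way, $\alpha_k>0$ and $y_{k+1}=z_{\alpha_k}/\|z_{\alpha_k}\|'$ is feasible. Moreover, from $r_k=z_\alpha+(1-\alpha)(r_k-y_k)$ and $y_k=z_\alpha-\alpha(r_k-y_k)$ we obtain

$$\langle g(y_{k+1}),r_k\rangle=(1-\alpha_k)\psi(\alpha_k)=0,\qquad\langle g(y_{k+1}),y_k\rangle=-\alpha_k\psi(\alpha_k)\le0.\tag{4.1.5}$$

The second of these relations is the second inequality in (4.1.1), and it implies $|\rho_{k+1}|\ge\rho_k$. By (4.1.4), $\rho_{k+1}>\rho_k\langle y_k',y_{k+1}\rangle\ge-\rho_k$. Therefore $\rho_{k+1}\ge\rho_k$.

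The first relation says that $\langle g(y_{k+1}),Et_k^*\rangle=0$. Subtracting this from (4.1.3) gives

$$\|t_k\|-\rho_k\le\langle g(y_k)-g(y_{k+1}),Et_k^*\rangle=\langle E(\rho_{k+1}y_{k+1}'-\rho_ky_k'),t_k^*\rangle,$$

and (4.1.2) follows because $\|t_k^*\|'=1$. ∎

**4.2. Theorem** (Owens and Sreedharan). *Let the norm be smooth and strictly convex, let $s\ne0$, and take $\varepsilon=0$. For every starting vector allowed in Step 0 and every choice of roots in Step 6, the algorithm is well defined. Either it stops with $y_k$ and $t_k$ equal to the unique solutions of* (P′) *and* (P), *or the sequences $(y_k)$ and $(t_k)$ converge to these solutions.*

*Proof.* Step 4 is reached only when $\rho_k<\|t_k\|$, so by induction Lemma 4.1 applies whenever it is reached. A stop at Step 2 means $\langle s,y_k\rangle\ge\|t_k\|$. A stop at Step 3 means $t_k^*\in K$, whence $\langle s,t_k^*\rangle=\langle t_k,t_k^*\rangle=\|t_k\|$. In both cases the output is optimal by Lemma 2.2.

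Suppose the algorithm never stops. By (4.1.1) and (2.2.1), the sequence $(\rho_k)$ is positive, nondecreasing, and bounded by $d$. So it converges, and

$$1\ge\langle y_{k+1}',y_k\rangle\ge\rho_k/\rho_{k+1}\to1.$$

Lemma 2.1 gives $y_{k+1}'-y_k'\to0$, so the right side of (4.1.2) tends to zero. Since $\rho_k\le d\le\|t_k\|$, it follows that $\rho_k\to d$.

Let $t$ be a solution of (P). Then $\langle t/d,y_k\rangle=\rho_k/d\to1$, and Lemma 2.1 gives $y_k\to t^*$ and $y_k'\to t/d$. Consequently

$$t_k=s+\rho_k(I-E)y_k'\to s+(I-E)t=t.$$

Finally, the limit $t^*$ is feasible for (P′) and $\langle s,t^*\rangle=d=\|t\|$. By Lemma 2.2, $t^*$ and $t$ are the unique solutions. ∎

## 5. Number of Iterations

The closing paragraph of [8] leaves open how much $\rho_k$ grows in one iteration. Lemma 4.1 gives a lower bound. Let $C\ge1$ be the operator norm of $E$ with respect to $\|\cdot\|$, and let

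$$\delta(\eta)=\min\{1-\tfrac12\|u+v\|\ \mid\ \|u\|\le1,\ \|v\|\le1,\ \|u-v\|\ge\eta\},\qquad0\le\eta\le2,$$

be the modulus of convexity. It is nondecreasing, and it is positive for $\eta>0$ by compactness and strict convexity.

**5.1. Corollary.** *Let $\gamma_k=1-\rho_k/\|t_k\|$. Every iteration that reaches Step 8 satisfies*

$$1-\rho_k/\rho_{k+1}\ge\delta(\gamma_k/C).\tag{5.1.1}$$

*If $0<\varepsilon<1$, the algorithm stops after at most $\log(d/\rho_1)/\delta(\varepsilon/C)$ such iterations.*

*Proof.* Put $u=y_{k+1}'$ and $v=(\rho_k/\rho_{k+1})y_k'$. By (4.1.1), both lie in the unit ball, and

$$\tfrac12\|u+v\|\ge\tfrac12\langle u+v,y_k\rangle\ge\rho_k/\rho_{k+1}.$$

Since $\rho_{k+1}\le\|t_k\|$, (4.1.2) gives $\gamma_k\le C\|u-v\|$. This proves (5.1.1).

An iteration that reaches Step 8 has $\gamma_k>\varepsilon$, so $\log(\rho_{k+1}/\rho_k)\ge1-\rho_k/\rho_{k+1}\ge\delta(\varepsilon/C)$. These logarithms add up to at most $\log(d/\rho_1)$. ∎

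As an example, take the $l_p$ norm with $1<p\le2$, start from $y_1=s/\|s\|_q$ with $1/p+1/q=1$, and put $M=m^{1/p-1/2}$. The inequality

$$\left\|\frac{u+v}2\right\|_p^2+(p-1)\left\|\frac{u-v}2\right\|_p^2\le\frac{\|u\|_p^2+\|v\|_p^2}2$$

(see Ball, Carlen, and Lieb [2]) gives $\delta(\eta)\ge(p-1)\eta^2/8$. From $\|v\|_q\le\|v\|_2\le\|v\|_p\le M\|v\|_2$ we get $C\le M$ and $d/\rho_1\le\|s\|_p\|s\|_q/\|s\|_2^2\le M$. Thus, in exact arithmetic and for $0<\varepsilon<1$, at most

$$\frac{8M^2\log M}{(p-1)\,\varepsilon^2}$$

iterations reach Step 8, whatever $A$ and $b$ may be. We do not claim that this bound is sharp.
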